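# The Running Time of the Filter-Kruskal Algorithms for Random Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Osipov, Sanders, and Singler showed that *Filter-Kruskal* finds a minimum spanning tree of any graph with random edge weights in expected time $O(m+n\log n\log\frac mn)$. We improve this bound, assuming uniformly random pivots as their analysis does. Their variant *Filter-Kruskal+*, which also contracts degree-one nodes, can be implemented to run in expected time $O(m)$ on every connected graph with random edge weights, for base cases of size $O(m/\log^3 m)$. On the same inputs, *Filter-Kruskal* itself takes expected time $\Theta(m+n\log n)$ for base cases of size $O(n/\log\log n)$. For base cases of constant size, both upper bounds extend to arbitrary weight distributions, with an additive term proportional to the entropy missing from the order of the weights.

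## 1 Introduction

Kruskal's algorithm [6] computes a minimum spanning tree (MST) of a connected graph with $n$ nodes and $m$ edges by sorting the edges and accepting each one that closes no cycle. Much of the sorting is wasted on edges that end up rejected. The *Filter-Kruskal* algorithm of Osipov, Sanders, and Singler [8] therefore splits the edges around a pivot, solves the light part, and discards the heavy edges whose ends are already connected before it recurses on the rest. Subproblems with at most $\kappa$ edges are left to Kruskal's algorithm. The main theorem of [8] bounds the expected time by $O(m+n\log n\log\frac mn)$ for random edge weights and $\kappa=O(n)$. We know of no later improvement, and the same bound is used by Sanders and Schimek [10].

Experiments led the authors of [8] to three further suggestions. The first is that the time is $O(m+n\log n)$ on random graphs. The second is that *Filter-Kruskal+*, which also accepts the edges at degree-one nodes of a subproblem, takes linear time on average. The third is that the sequential base cases of this variant need only sublinear work, observed to be about $n^{0.6}$.

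In Section 3 we prove the following for every connected simple graph, with uniformly random pivots and the union-find implementation described there. Let $L=\log(2+m/n)$.

- For random weights and $\kappa=O(m/\log^3 2m)$, *Filter-Kruskal+* takes expected time $O(m)$ (Theorem 3.1).
- For random weights, *Filter-Kruskal* takes expected time $\Theta(m+n\log n)$ if $\kappa=O(n/\log\log n)$. For every $\kappa=O(n)$, it takes expected time $O(m+n\log n\log\log\log n)$ (Theorem 3.2).
- For random weights and constant $\kappa$, only $O(\sqrt{nL\log n})$ edges are expected to reach a base case of *Filter-Kruskal+* (Theorem 3.3).
- Suppose that $\kappa$ is constant and that the entropy of the order of the weights is $D$ below its maximum. Then the expected times are $O(m+D)$ for *Filter-Kruskal+* and $O(m+n\log n+D)$ for *Filter-Kruskal* (Theorem 3.4).

Section 4 shows that the triple logarithm is needed for $\kappa=n$, that the exponent $1/2$ is optimal, and that the term $D$ is needed.

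The analysis assigns each edge at most two *witness* edges. Roughly, *Filter-Kruskal+* keeps an edge only until pivots have separated it from its witnesses, and few edges can be close to a witness in a random order.

**More Related Work.** Our results concern these two simple algorithms. The complexity of the MST problem itself is known. Karger, Klein, and Tarjan [3] achieve linear expected time for arbitrary weights, using MST verification as a subroutine. Khanna, Putterman, and Song recently obtained deterministic linear time (see [13] for an account), using the reduction to optimal decision trees of Pettie and Ramachandran [9]. Karp and Tarjan [4] obtained linear expected time when the graph itself is random. *Filter-Kruskal+* needs only partitioning, union-find, and degree counters.

We borrow several ideas. Removing an edge and reinserting it at a random position is a form of backwards analysis, as in Chan [1]. Charging a union to its smaller side is the classical weighted-union argument, whose behavior on random graphs was studied by Knuth and Schönhage [5]. One step of Lemma 3.7 is Fredman's count of the possible answers to a set maxima problem, reported in [2]. Miltersen [7] uses a related encoding for recursive median cuts.

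## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, $m$ edges, and distinct edge weights. Let $\pi(e)\in\{1,\dots,m\}$ be the rank of $e$ by weight. *Random edge weights* means that $\pi$ is uniformly distributed. We write $\log$ for the binary logarithm.

Let $P_r$ be the partition of $V$ into the components formed by the $r$ lightest edges. We call the classes of a partition *blocks*. An edge $e$ is a *tree edge*, that is, it belongs to the MST, exactly if it joins two blocks of $P_{\pi(e)-1}$. Its *small side* $A(e)$ is the one of these two blocks with fewer nodes. In case of a tie, we take the block containing the end of $e$ with the smaller number. The *level* of $e$ is $\lfloor\log|A(e)|\rfloor$.

Subproblems may be disconnected and may have parallel edges. We therefore prove Lemmas 2.1 and 3.1–3.5 for loopless multigraphs without isolated nodes, reading "spanning forest" for "spanning tree". In this setting $n\le 2m$.

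**LEMMA 2.1.** *Tree edges of the same level have disjoint small sides, so at most $n/2^j$ edges have level $j$. Every tree edge inside $A(e)$ has a lower level than $e$.*

*Proof.* Let $g$ be a tree edge lighter than $e$ such that $A(g)$ meets $A(e)$. Then $A(e)$ contains both blocks joined by $g$, so $|A(e)|\ge2|A(g)|$. Both claims follow, since a tree edge inside $A(e)$ is lighter than $e$. ∎

**LEMMA 2.2.** ([12, 11]) *On a union-find structure with $u$ elements and path compression, any sequence of unions and $q$ finds takes time $O((q+u)\log 2u)$, however the roots are linked. With union by rank, it takes time $O(q+u\log^*u)$.*

## 3 The Algorithms

Figure 1 shows the two algorithms of [8]. They maintain the set $T$ of accepted edges and a union-find structure $P$ for its components. An edge of a list is *pendant* if one of its two blocks in $P$ is touched by no other edge of the list. We call that block its *leaf*, choosing one if both qualify.

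```
Procedure FK(S : Sequence of Edge)
    if |S| ≤ κ then
        sort S and process it as in Kruskal's algorithm; return
    choose a pivot p from S uniformly at random
    split S into S≤ (edges no heavier than p) and S> (the others)
    FK(S≤)                                         // left call
    delete from S> all edges inside a block of P   // filtering
(+) move all pendant edges of S> to T and unite their blocks
    FK(S>)                                         // right call
```

*Figure 1: Filter-Kruskal+ with an integer threshold $\kappa\ge1$. Filter-Kruskal omits line (+).*

Line (+) determines the pendant edges once, by counting degrees. It links the root of each leaf below the root of the other block. All other unions are by rank, and all finds use path compression. (Union by rank in line (+) would add at most $O(n\log^*n)$ to our time bounds, by Lemma 2.2.) Base cases use an $O(s\log s)$ comparison sort.

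The *size* of a call is $|S|$. We ignore empty calls. If the pivot is the heaviest edge, the procedure simply restarts on $S$, and we count this as part of the same call. A call of size $s>\kappa$ then makes at most two attempts in expectation. Independently of the number of attempts, it splits after its $i$-th lightest edge, with $i$ uniform in $\{1,\dots,s-1\}$.

A *chain* consists of the root call or a right call, followed by its successive left calls. If a chain of initial size $s$ is continued down to size one, it visits each size $b<s$ with probability $1/b$. Indeed, the first size that is at most $b$ is uniform in $\{1,\dots,b\}$. So a chain has expected total size at most $2s$ and expected length $O(\log 2s)$.

Each call has an *interval* of ranks. The root has $(0,m]$, and a pivot of rank $c$ splits $(a,b]$ into $(a,c]$ and $(c,b]$. Two calls have disjoint intervals unless one is an ancestor of the other.

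### 3.1 Analysis for Fixed Edge Weights

In this subsection $\pi$ is fixed, and expectations are over the pivots. We first reduce the running time to two quantities: the total size $W$ of all calls, and the total size $B$ of all base cases.

**LEMMA 3.1.** *Filter-Kruskal+ takes expected time $O(\mathbb E W+\log(2\kappa)\,\mathbb E B)$. The same bound holds for Filter-Kruskal with an additional term $O(n\log^*n)$.*

*Proof.* Both algorithms perform $O(W)$ finds, and the work outside union-find is within the stated bound. For *Filter-Kruskal* it remains to apply Lemma 2.2.

In *Filter-Kruskal+*, when a call starts, every endpoint of an edge in $S$ is a root or the child of a root. This holds initially, and a left call inherits it. Before a right call, filtering has just compressed the relevant paths, and line (+) preserves the roots of all blocks touched by remaining edges.

Let $U$ consist of these endpoints and their roots, so $|U|\le4|S|$. All finds and unions during the call stay in $U$. By Lemma 2.2, a base case takes time $O(|S|\log 2\kappa)$. No unions occur while we filter and count degrees, so during these steps each parent pointer in $U$ changes at most once. They therefore take time $O(|S|)$. ∎

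Line (+) accepts edges out of order. The next lemma shows that the remaining edges are unaffected by this.

**LEMMA 3.2.** *Consider the start of a call on $S$ with interval $(a,b]$. No edge of $S$ lies inside a block of $P$. For $a\le r\le b$, merging the blocks of $P$ along the edges of $S$ of rank at most $r$ gives the same partition of the endpoints of $S$ as $P_r$.*

*Proof.* Each edge of a call is eventually used in a union or found inside a block. So the net effect of a call on $P$ is to merge blocks along all its edges.

The lemma holds for the root and passes to a left call. By the preceding remark, its second assertion also passes to $S_>$ just before filtering. Deleting edges inside blocks changes none of the merged partitions, and it establishes the first assertion.

Accepting a pendant edge changes each merged partition at most by attaching the leaf to another block. No remaining edge touches the leaf, so the partition of the remaining endpoints is unchanged. The other pendant edges remain pendant, so this argument applies to them one at a time. ∎

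We now define the witnesses.

- For a non-tree edge $e$, let $\varphi(e)$ be the heaviest edge on the tree path between its ends.
- For a tree edge $e$, let $\varphi(e)$ be the heaviest tree edge inside $A(e)$, if there is one.
- For a tree edge $e$, let $\psi(e)$ be the lightest edge other than $e$ with exactly one end in $A(e)$, if there is one.

Thus $\varphi(e)$ is lighter than $e$ and $\psi(e)$ is heavier. The *gap* $\delta(e)$ is the smallest absolute difference in rank between $e$ and one of its witnesses. We set $\delta(e)=m$ if $e$ has no witness.

**LEMMA 3.3.** *Suppose that a call with interval $(a,b]$ contains $e$. If $e$ is a non-tree edge, or if the call is a right call of Filter-Kruskal+, then $\delta(e)<b-a$.*

*Proof.* By Lemma 3.2, the ends of $e$ lie in different blocks of $P_a$. For a non-tree edge, this gives $a<\pi(\varphi(e))<\pi(e)\le b$.

Now let $e$ be a tree edge with no witness in $(a,b]$. Then $A(e)$ is already a block of $P_a$, and $e$ is the only edge of rank at most $b$ that leaves it. The assertions of Lemma 3.2 also hold between filtering and line (+), as its proof shows. Hence $e$ is pendant at that point and does not enter the right call. ∎

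For real $\Lambda>0$, let $N(\Lambda)$ be the number of edges with gap at most $\Lambda$, and let $N_0(\Lambda)$ be the number of non-tree edges among them. Let $t<n$ be the number of tree edges, and put

$$M(\Lambda)=\begin{cases}N(\Lambda)&\text{for Filter-Kruskal+},\\ t+N_0(\Lambda)&\text{for Filter-Kruskal.}\end{cases}$$

Let $R_j$ be the number of right calls with size in $[2^j,2^{j+1})$.

**LEMMA 3.4.** *For every $\Lambda>0$ we have $\mathbb E R_j\le8\,(m/\Lambda+2^{-j}M(\Lambda))$. For Filter-Kruskal we also have $B\le\kappa m/\Lambda+M(\Lambda)$. For both algorithms,*

$$\mathbb E W=O\Big(m+\sum_{0\le j\le\log m}M\big(\sqrt{2^jm}\big)\Big).\tag{3.1}$$

*Proof.* Among the calls counted by $R_j$, consider the topmost ones, which have no proper ancestor counted by $R_j$. Their intervals are disjoint, so at most $m/\Lambda$ of these intervals are longer than $\Lambda$. By Lemma 3.3, the other topmost calls together contain at most $M(\Lambda)$ edges. So there are at most $m/\Lambda+2^{-j}M(\Lambda)$ topmost calls.

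Below a topmost call, all calls of size at least $2^j$ lie on the path that always follows the larger part of the split. For $i$ uniform in $\{1,\dots,s-1\}$ we have $\mathbb E\max(i,s-i)\le3s/4$. The expected size after $k$ steps is thus at most $(3/4)^k2^{j+1}$. By Markov's inequality, the path is expected to contain at most $\sum_{k\ge0}2(3/4)^k=8$ calls of size at least $2^j$. This proves the first bound.

Base cases also have disjoint intervals. Those with intervals longer than $\Lambda$ contain at most $\kappa m/\Lambda$ edges, and the others contain at most $t+N_0(\Lambda)$.

Finally, summing over chains gives $\mathbb EW\le2m+\sum_j2^{j+2}\,\mathbb ER_j$. Take $\Lambda=\sqrt{2^jm}$ in the $j$-th term and use $\sum_{j\le\log m}\sqrt{2^jm}=O(m)$. ∎

### 3.2 Analysis for Random Edge Weights

Expectations are now also over a uniform $\pi$. The main step is to show that small gaps are rare.

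**LEMMA 3.5.** *We have $\mathbb EN_0(\Lambda)\le\Lambda$ for all $\Lambda>0$, and $\mathbb EN(\Lambda)=O(\Lambda\log(2m/\Lambda))$ for $0<\Lambda\le m$.*

*Proof.* Fix an edge $e$ and the relative order of the other edges. Then $e$ is inserted into one of $m$ equally likely positions. It is a non-tree edge with gap at most $\Lambda$ only if it takes one of the $\lfloor\Lambda\rfloor$ positions following the edge that first connects its ends. This has probability at most $\Lambda/m$. Summing over $e$ proves the first claim.

For $d\ge1$, let $X_{j,d}$ count the tree edges $e$ of level $j$ for which the edge of rank $\pi(e)+d$ exists and has at least one end in $A(e)$. We claim that

$$\mathbb EX_{j,d}\le2.$$

Fix an edge $f$ and the relative order of the others. If $e$ precedes $f$, then its status as a tree edge and its small side are the same in $G$ as in $G-f$. By the disjointness in Lemma 2.1, at most two small sides of level $j$ in $G-f$ contain an end of $f$. For each of the corresponding edges $e$, at most one position puts $f$ exactly $d$ ranks after $e$. So $f$ contributes at most $2/m$ to $\mathbb EX_{j,d}$, which proves the claim.

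Fix $J$ and $d$. It follows that the expected number of tree edges of level below $J$ with $\pi(\psi(e))-\pi(e)=d$ is at most $2J$.

The same bound holds for $\varphi$. Suppose that $e$ has level below $J$, and that $g=\varphi(e)$ has rank $\pi(e)-d$. Move $g$ to the position immediately after $e$, and call the new order $\pi'$. The edges preceding $e$ are as before, except that $g$ is missing. So the old small side either stays connected or splits into two parts, each containing an end of $g$. The block at the other end of $e$ is unchanged.

In both cases $e$ is still a tree edge under $\pi'$. Its new small side is a subset of the old one and contains an end of $g$. Thus $e$ is counted by $\sum_{j<J}X_{j,1}$ under $\pi'$. For fixed $d$, the map $(\pi,e)\mapsto(\pi',e)$ is injective, because we can move the successor of $e$ back. So the expected number of such edges $e$ is at most $2J$.

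The case $\Lambda=m$ is trivial, so let $\Lambda<m$. Summing over $d\le\Lambda$, and counting all edges of level at least $J$ by Lemma 2.1, gives

$$\mathbb EN(\Lambda)\le\Lambda+4J\Lambda+4m/2^J.$$

Now choose $J=\lceil\log(2m/\Lambda)\rceil$. ∎

For *Filter-Kruskal+*, Lemmas 3.4 and 3.5 with $\Lambda=\sqrt{2^jm/\log2m}$ give, again for multigraphs,

$$\mathbb ER_j=O\big(2^{-j/2}\sqrt{m\log2m}\big).\tag{3.2}$$

**THEOREM 3.1.** *For every connected simple graph with random edge weights, Filter-Kruskal+ with $\kappa=O(m/\log^32m)$ runs in expected time $O(m)$.*

*Proof.* By (3.1) and Lemma 3.5,

$$\mathbb EW=O\Big(m+m\sum_{k\ge0}(k+1)2^{-k/2}\Big)=O(m).$$

Each chain ends in one base case. Hence (3.2) gives

$$\mathbb EB\le\kappa+\sum_j\min(\kappa,2^{j+1})\,\mathbb ER_j=O\big(\kappa+\sqrt{\kappa m\log2m}\big)=O(m/\log2m).$$

The theorem follows from Lemma 3.1. ∎

Large base cases in *Filter-Kruskal* need one more estimate. We call the chain of the root the *spine*, and the right calls issued by the spine the *branches*. A spine call of size $b$ contains the $b$ lightest edges, and the sequence of spine sizes is independent of $\pi$.

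Condition on the edge sets of all spine calls. This determines the edges of each branch and leaves them in uniformly random order. The branch then behaves like a fresh run on the multigraph whose nodes are the blocks it touches, so the preceding lemmas apply to it.

For $1\le i<m$, let $q_i$ be the probability that the edge of rank $i+1$ is a tree edge. The analysis in [8] uses the sampling bound $q_i\le n/i$, whose sum over $i>n$ is about $n\ln(m/n)$. We use instead that there are only $n-1$ tree edges, so that

$$\sum_iq_i<n.\tag{3.3}$$

**LEMMA 3.6.** *Let $g$ be concave and nondecreasing with $g(0)=0$, and let $|H|$ denote the size of a branch $H$. For both algorithms,*

$$\mathbb E\sum_Hg(|H|)\le\sum_{i=1}^{m-1}\sum_{b=i+1}^{\infty}\frac{g(bq_i)}{b(b-1)}.$$

*Proof.* Suppose that the spine steps from size $b$ to size $i$. By symmetry, the edge of any given rank above $i$ joins two blocks of $P_i$ with probability $q_i$. So the resulting branch has expected size at most $bq_i$. By Jensen's inequality, it contributes at most $g(bq_i)$ in expectation.

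For $b<m$, this step occurs with probability at most $1/(b(b-1))$. The step from $m$ to $i$ has probability at most $1/(m-1)=\sum_{b\ge m}1/(b(b-1))$. Since $g$ is nondecreasing, it is covered by the terms with $b\ge m$. ∎

**THEOREM 3.2.** *For every connected simple graph with random edge weights, the expected running time of Filter-Kruskal with $\kappa=O(n)$ is $\Omega(m+n\log n)$ and*

$$O\big(m+n\log n\,\log(2+\kappa L/n)\big).$$

*In particular, it is $O(m+n\log n\log\log\log n)$, and it is $\Theta(m+n\log n)$ if $\kappa=O(n/\log\log n)$.*

*Proof.* By (3.1) and Lemma 3.5, $\mathbb EW=O(m+n\log n)$. By Lemma 3.1, the displayed bound follows once we show that $\mathbb EB=O(n\log(2+\kappa L/n))$.

Consider a branch with $s$ edges, of which $t_H$ are tree edges. Apply Lemmas 3.4 and 3.5 to it with $\Lambda=\sqrt{\kappa s}$. Its base cases have expected total size at most $t_H+2\sqrt{\kappa s}$, and trivially at most $s$. With $g(x)=\min(x,2\sqrt{\kappa x})$, we obtain

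$$\mathbb EB\le\kappa+n+\mathbb E\sum_Hg(|H|).$$

Apply Lemma 3.6, omitting terms with $q_i=0$, and split the inner sum at $b_0=i+\kappa/q_i$. The inner sum is at most

$$\sum_{i<b\le b_0}\frac{2q_i}{b}+\sum_{b>b_0}\frac{4\sqrt{\kappa q_i}}{b^{3/2}}\le2q_i\ln\Big(1+\frac{\kappa}{iq_i}\Big)+O(q_i).$$

The terms $O(q_i)$ sum to $O(n)$ by (3.3). The function $q\mapsto q\ln(1+x/q)$ is increasing. So the logarithmic terms with $i\le n$ sum to at most $2\sum_{i\le n}\ln(1+\kappa/i)=O(n)$. For the remaining terms, let $Q=\sum_{i>n}q_i<n$. Jensen's inequality gives

$$\sum_{n<i<m}q_i\ln\Big(1+\frac\kappa{iq_i}\Big)\le Q\ln\Big(1+\frac{\kappa L}Q\Big)\le n\ln\Big(1+\frac{\kappa L}n\Big).$$

This proves the displayed upper bound. If $m\ge n\log^2n$, that bound is $O(m)$. Otherwise $L=O(\log\log n)$, which gives the two special cases.

For the lower bound, note that the algorithm touches every edge and outputs the tree edges in increasing order of weight. Given the first $k$ of them, the next is uniform among the edges joining different components. There are at least $n-1-k$ such edges, since $G$ is connected. Hence no output sequence has probability above $1/(n-1)!$, and the output has entropy at least $\log((n-1)!)$ bits. Once its random choices are fixed, the algorithm is a binary decision tree. Its expected number of comparisons is therefore at least this entropy. ∎

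### 3.3 Parallelization

The parallel implementation in [8] partitions and filters in parallel, but executes the calls one after another and scans the base cases sequentially. In *Filter-Kruskal*, all $n-1$ tree edges pass through a base case. Line (+) reduces this number to roughly its square root.

**THEOREM 3.3.** *For every connected simple graph with random edge weights, and constant $\kappa$, Filter-Kruskal+ makes $O(\sqrt{nL\log n})$ calls in expectation. The same bound holds for the expected number of edges that reach a base case.*

*Proof.* Consider a branch with $s$ edges. Summing the lengths of its chains and using (3.2), its expected number of calls is

$$O\Big(\log2s+\sum_j(j+1)2^{-j/2}\sqrt{s\log2s}\Big)=O\big(\sqrt{s\log n}\big).$$

Lemma 3.6 with $g(x)=\sqrt x$ gives $\mathbb E\sum_H\sqrt{|H|}=O\big(\sum_i\sqrt{q_i/i}\big)$. The terms with $i\le n$ sum to $O(\sqrt n)$. By Cauchy–Schwarz and (3.3), the others sum to at most $\sqrt{nL}$. The spine adds $O(\log n)$ calls in expectation, and each base case has at most $\kappa$ edges. ∎

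### 3.4 Other Weight Distributions

We now let $\pi$ have an arbitrary distribution $\mu$, which may depend on the graph. The pivots are still chosen independently. The *entropy deficit* of $\mu$ is

$$D=\ln m!-\sum_\pi\mu(\pi)\ln\frac1{\mu(\pi)}.$$

The key fact is that the $m!$ orders produce only exponentially many assignments of witnesses.

**LEMMA 3.7.** *For a fixed graph, the pair of maps $(\varphi,\psi)$ takes only $2^{O(m)}$ values as $\pi$ ranges over all orders.*

*Proof.* A *half-edge* is an edge together with one of its ends. For each level $j$ we record three sets of half-edges, where $e$ ranges over the tree edges of level $j$:

1. the edges $e$, each with its end in $A(e)$;
2. the existing witnesses $\varphi(e)$, each with one end in $A(e)$;
3. the existing witnesses $\psi(e)$, each with its end in $A(e)$.

Each set contains at most $2m/2^j$ of the $2m$ half-edges. By the standard bound on sums of binomial coefficients, there are at most $(3\cdot2^j)^{2m/2^j}$ choices for it. The product over all sets and levels is $2^{O(m)}$.

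The sets of the first kind determine the MST and the levels of its edges. Let $F_j$ be the forest of tree edges with level below $j$. By Lemma 2.1, each small side of level $j$ lies within one component of $F_j$.

We claim that two such sides $A(e)\ne A(e')$ lie in different components. Let $g$ be the heaviest edge on the shortest tree path between them. Every edge leaving $A(e)$ is at least as heavy as $e$, and likewise for $e'$. So $\pi(g)\ge\max(\pi(e),\pi(e'))$. The two blocks joined by $g$ therefore contain $A(e)$ and $A(e')$, respectively. Thus $g$ has level at least $j$, which proves the claim.

Consequently, a recorded witness of level $j$ belongs to the unique edge of level $j$ whose recorded end lies in the same component of $F_j$ as its own. So the record determines $\varphi$ and $\psi$ on the tree edges.

For the non-tree edges we use Fredman's argument [2]. Record, for each tree edge, how many non-tree edges have it as their witness. There are at most $\binom{m-1}{n-2}\le2^m$ possibilities. Suppose that orders $\pi$ and $\pi'$, with maps $\varphi$ and $\varphi'$, give the same tree and the same counts. Then

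$$\sum_e\pi(\varphi(e))=\sum_e\pi(\varphi'(e)),$$

where $e$ ranges over the non-tree edges. Each $\varphi'(e)$ lies on the tree path of $e$, so $\pi(\varphi'(e))\le\pi(\varphi(e))$. Equality must hold in every term, and hence $\varphi=\varphi'$ on the non-tree edges. ∎

**THEOREM 3.4.** *Let $\kappa$ be constant. For every connected simple graph and every distribution of $\pi$ with entropy deficit $D$, Filter-Kruskal+ takes expected time $O(m+D)$, and Filter-Kruskal takes expected time $O(m+n\log n+D)$.*

*Proof.* Let $Z(\pi)=\sum_e\ln(m/\delta(e))$. An edge $e$ satisfies $\delta(e)\le\sqrt{2^jm}$ for at most $1+2\log(m/\delta(e))$ of the indices $j$ in (3.1). By Lemma 3.1, the expected times for fixed $\pi$ are therefore $O(m+Z)$ and $O(m+n\log n+Z)$, respectively. It remains to prove that $\mathbb E_\mu Z=O(m+D)$.

For a partial map $\chi$ from $E$ to $E$ without cycles, put

$$Z_\chi(\pi)=\sum_{e\in\operatorname{dom}\chi}\ln\frac m{|\pi(e)-\pi(\chi(e))|}.$$

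To bound $\sum_\pi\exp(Z_\chi(\pi)/2)$, extend the sum to all maps $\pi:E\to\{1,\dots,m\}$ with $\pi(e)\ne\pi(\chi(e))$ on the domain of $\chi$. Sum out the variables in an order in which each $e$ precedes $\chi(e)$. A variable in the domain contributes a factor of at most $2\sum_{d=1}^m\sqrt{m/d}\le4m$, and any other variable contributes at most $m$. So the sum is at most $(4m)^m\le11^m\,m!$.

The maps $\varphi$ and $\psi$ have no cycles, since one decreases ranks and the other increases them. Moreover $Z\le Z_\varphi+Z_\psi$, and so

$$\exp(Z/4)\le\exp(Z_\varphi/2)+\exp(Z_\psi/2).$$

Summing over the $2^{O(m)}$ maps allowed by Lemma 3.7 gives an absolute constant $C$ with

$$\frac1{m!}\sum_\pi\exp(Z(\pi)/4)\le\exp(Cm).\tag{3.4}$$

We finish with the usual Gibbs entropy inequality. By Jensen's inequality,

$$\tfrac14\,\mathbb E_\mu Z-D=\mathbb E_\mu\ln\frac{\exp(Z(\pi)/4)}{m!\,\mu(\pi)}\le\ln\sum_\pi\frac{\exp(Z(\pi)/4)}{m!}\le Cm.\qquad∎$$

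We note two consequences for *Filter-Kruskal+* with constant $\kappa$. First, by (3.4) and Markov's inequality, its expected time over the pivots alone is $O(m)$ for all but a fraction $\exp(-m)$ of the orders. Second, suppose that the weights are independent, each with its own density on $[0,1]$ bounded by $\rho\ge1$. Then every order has probability at most $\rho^m/m!$, so $D\le m\ln\rho$. The expected time in this smoothed model is thus $O(m\log2\rho)$.

## 4 Difficult Instances

We first show that the dependence on $\kappa$ in Theorem 3.2 cannot be removed.

**PROPOSITION 4.1.** *There are connected simple graphs with $m=O(n\log n)$ on which Filter-Kruskal with $\kappa=n$ and random edge weights takes expected time $\Omega(n\log n\log\log\log n)$.*

*Proof.* Let $\ell\to\infty$ and $h=2^{2^\ell}$. Start with a *core* clique on $8^\ell$ nodes. For each $j=1,\dots,\ell$, add $h$ *outer* nodes, each joined to $2^j$ core nodes. Then $n\sim\ell h$, $m\sim2^{\ell+1}h$, and $\ell\sim\log\log n$.

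Generate $\pi$ from independent uniform weights in $[0,1]$. The core edges of weight at most $2^{-\ell}$ form a random graph far above the connectivity threshold, so they connect the core with probability $1-o(1)$.

Let $2^{-\ell}\le x$ and $2x\le y\le1$. Let $s(x,y)$ count the edges with weight in $(x,y]$ whose ends are not connected by edges of weight at most $x$. If the core is connected as above, these are exactly the edges with weight in $(x,y]$ at those outer nodes that have no edge of weight at most $x$. The number of the latter edges is a sum of $\ell h$ independent terms bounded by $2^\ell$. Its mean is

$$h(y-x)\sum_{j=1}^\ell2^j(1-x)^{2^j-1}=\Theta(hy/x),$$

since the sum is dominated by the terms with $2^j$ near $1/x$. Its variance is at most $\ell h4^\ell=o(h^2)$. Hence $s(x,y)=\Theta(hy/x)$ with probability $1-o(1)$.

Fix ranks with $n\le i\le m/\ell$ and $4i\le b\le\sqrt\ell\,i$. With probability $1-o(1)$, the weights of ranks $i$ and $b$ are within ten percent of $i/m$ and $b/m$. The function $s$ is nonincreasing in $x$ and nondecreasing in $y$. So a spine step from $b$ to $i$ produces a branch of size $\Theta(hb/i)$ with probability $1-o(1)$, uniformly in $i$ and $b$.

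This size is $O(h\sqrt\ell)=o(n)$, so the branch is a base case. Its edges are in random order, and sorting them takes expected time $\Omega((hb/i)\log h)$. The step from $b$ to $i$ occurs with probability $1/(b(b-1))$, independently of $\pi$. Summing over the pairs $(i,b)$ above gives expected time

$$\Omega\Big(h\log h\sum_i\frac1i\sum_b\frac1b\Big)=\Omega(h\log h\cdot\ell\log\ell)=\Omega(n\log n\log\ell).\qquad∎$$

For Theorems 3.3 and 3.4 we use *windmills*, which consist of $k$ cliques of equal order that share one node and are otherwise disjoint.

**PROPOSITION 4.2.** *Let $\kappa$ be constant.*

*(a) On a windmill of triangles with random edge weights, Filter-Kruskal+ makes $\Omega(\sqrt n)$ calls in expectation.*

*(b) On a windmill of $k\ge2$ cliques of order at least three, there is a distribution with $D\le m\ln k$ for which both algorithms take time $\Omega(m\log k)$.*

*Proof.* (a) Use independent uniform weights, and divide $[1/2,1]$ into $\lceil\sqrt k\rceil$ equal windows. A given triangle has its two heavier edges in a given window with probability $\Omega(1/k)$. The triangles are independent, so $\Omega(\sqrt k)$ windows are expected to contain such a pair.

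While the two edges of a pair are in the same list, either their whole triangle is in the list, or its lightest edge has been contracted and they are parallel. In both cases, neither edge is filtered or pendant. So a pivot from their window separates them, or they reach a base case. Each call accounts for at most $\kappa$ windows in this way.

(b) Give each clique a fixed range of $m/k$ consecutive ranks, in uniformly random order. Then $D=\ln\big(m!/((m/k)!)^k\big)\le m\ln k$. While a whole clique lies in one list, none of its edges is filtered or pendant.

The deepest call containing a whole clique is therefore a base case or splits that clique. Each call plays this role for at most $\kappa$ cliques. Fewer than $2^d$ calls have depth below $d$, so at least half of the cliques stay whole down to depth $\lfloor\log(k/(2\kappa))\rfloor$. Together with $W\ge m$, this gives $W=\Omega(m\log k)$. ∎

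For $k$ cliques of order $k$, the time in (b) exceeds $m+n\log n$ by a factor of order $\log n$. So both algorithms need some assumption on the weights.

## 5 Conclusions

For random edge weights and base cases of size $O(n/\log\log n)$, *Filter-Kruskal* takes, up to a constant factor, only the time needed to read the edges and sort the tree. Contracting degree-one nodes removes the cost of sorting the tree. For base cases of size $O(m/\log^3m)$, this gives linear expected time on every connected graph, as the experiments in [8] suggested.

We have not optimized constant factors, so these results do not contradict the finding in [8] that line (+) did not pay off on the instances measured there. For graphs with $m=O(n)$ and constant $\kappa$, the largest expected number of calls of *Filter-Kruskal+* lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. Its exact order remains open.
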